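\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\past}[1]{\omega_{-\infty}^{#1}}

\begin{document}
\title{Exact Gibbs statistics and worst-case memory depth of noisy Integrate-and-Fire networks with gap junctions of arbitrary strength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the conductance-based Integrate-and-Fire network of Cofr\'e and Cessac: finitely many leaky neurons with chemical synapses and gap junctions, a bounded stimulus, non-degenerate Brownian noise, and spikes registered on a time grid. We construct the exact probability of a spiking pattern given any admissible spike history. For synaptic profiles that decay exponentially, or as $O(t^{-s})$ with $s>3/2$, these probabilities define a unique Gibbs distribution, which is the law of the raster after transients. No bound on the strength of the gap junctions, Gaussian approximation or change of the reset rule is needed. For exponential profiles and noise of amplitude $\sigma\le1$, the last $e^{C/\sigma^2}$ patterns determine the transition probabilities up to a factor $e$. In the worst case over histories and bounded stimuli this is optimal as $\sigma\to0$, up to the value of $C$, already for two neurons joined by a gap junction of any positive strength.
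\end{abstract}

\section{Introduction}

Many neurons are coupled both by chemical synapses, which are triggered by spikes, and by gap junctions, which pass current at all times. The retina is a standard example \cite{BV}. Recordings of such networks mostly give access to spikes, and the usual models for these data, such as maximum entropy and Generalized Linear Models \cite{Sch,Pil}, postulate a form for their statistics. One would like to know which statistics a biophysical model really generates. Gap junctions make this question difficult. A neuron that fires is reset, but its neighbours keep a trace of its earlier potential and hand it back. The potentials thus form a hidden state that a single spike does not erase.

On the mathematical side, Cessac associated unique Gibbs distributions with Integrate-and-Fire networks without gap junctions, in discrete time \cite{Ces1} and with conductances and a random reset \cite{Ces2}. The transition probabilities in these works come from the Gaussian law that the potential has when the raster is frozen. Cofr\'e and Cessac \cite{CC} added gap junctions. They obtained the existence of a Gibbs distribution when the gap junction matrix is smaller in norm than the leak conductance, after restarting the noise integral at each reset. They left uniqueness open, and suggested a random reset to keep the transition probabilities away from zero. They also observed that conditioning on past spikes makes the potential non-Gaussian, and proposed to neglect this at weak noise. The survey \cite{CC2} lists uniqueness among the properties of this family of models, but gives no proof. In the models of Galves and L\"ocherbach \cite{GL} the difficulty is absent, since the transition probabilities are part of the definition.

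Our goal is to treat the network exactly as it is defined in \cite[Section 2]{CC}. Theorem \ref{Tgibbs} constructs its true transition probabilities and proves that they are continuous and bounded below on admissible rasters. It gives existence and uniqueness of the Gibbs distribution for every strength of the chemical and electric couplings, with a positive leak and a bounded, possibly time-dependent, stimulus. It also covers Lipschitz rectifying junctions, non-degenerate correlated noise, non-spiking cells, and synaptic profiles of order $t^{-s}$ with $s>3/2$.

We then ask how long the memory is. The estimates of \cite{CC} decay at a rate set by the conductances and the synaptic time constants, whatever the noise amplitude $\sigma$. The exact process behaves differently. Theorem \ref{Tdepth} shows that, for exponential profiles, the memory depth is at most $e^{C/\sigma^2}$. It also shows that two electrically coupled neurons reach a depth $e^{c/\sigma^2}$ at weak noise, under a bounded periodic stimulus tuned to $\sigma$. This is a worst-case statement about histories, which is the setting of the Gibbs property.

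The law of the potentials given the spikes is a nonlinear filter. We prove its stability by a Doob transform and a Lyapunov argument, a scheme developed in \cite{Whi,BCGM,DHJ}; see \cite{DV} for killed diffusions in bounded domains. Here the domain is an unbounded orthant, the reset makes the kernels singular, and we need constants of size $e^{O(1/\sigma^2)}$. We obtain them from a Harnack inequality (Proposition \ref{Pharnack}) based on a simple fact: pushing a trajectory downwards cannot make a silent neuron fire.

Section \ref{Smodel} defines the model, and section \ref{Ssde} studies it during one time bin. The two theorems are stated in section \ref{Sgibbs}, and section \ref{Scons} draws consequences for spike train models. Their proofs are in the appendices.

\section{Model definition}\label{Smodel}

\subsection{Spike trains}

There are $N$ neurons, with thresholds $\theta_k\in\,]0,+\infty]$. An infinite threshold describes a cell that does not spike. The time interval $[n-1,n]$ is called bin $n$. The pattern $\omega(n)\in\{0,1\}^N$ lists the neurons that fire in it, and $\omega_m^n=(\omega(m),\dots,\omega(n))$.

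Fix an integer $r\ge0$, equal to $\tau_{sep}-1$ in the notation of \cite{CC}. Neuron $k$ is \emph{refractory} in bin $n$ if $\omega_k(l)=1$ for some $n-r\le l\le n-1$, and \emph{active} otherwise. A raster $\omega=\omega_{-\infty}^{+\infty}$ is \emph{admissible} if only active neurons with finite threshold fire. Admissible rasters form a compact set $\Omega$. The variation of a function $f(n,\omega)$ is taken uniformly in time:
$$
\var_m f=\sup\{|f(n,\omega)-f(n,\omega')| : n\in\mathbb Z,\ \omega,\omega'\in\Omega,\ \omega_{n-m}^n={\omega'}_{n-m}^{\,n}\}.
$$

\subsection{Membrane potential dynamics}

The state $x(n)$ is the vector of potentials at time $n$, after reset. It lies in $X=\prod_k\,]-\infty,\theta_k[$. Let $\Pi$ be the projection on the coordinates that are active in bin $n$. During this bin the potential starts from $\Pi x(n-1)$ and solves
\begin{equation}\label{sde}
dV=\Pi\, b(t,V,\omega)\,dt+\sigma\,\Pi\,\Sigma\,dB .
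\end{equation}
Here $B$ is a standard Brownian motion in $\mathbb R^N$, the matrix $\Sigma$ is invertible and $0<\sigma\le1$. Since $\Sigma$ is arbitrary, every positive noise level is covered. The pattern is determined by the \emph{compatibility conditions}
\begin{equation}\label{compat}
\omega_k(n)=1\iff \max_{n-1\le t\le n}V_k(t)\ge\theta_k,\qquad k=1,\dots,N.
\end{equation}
The new state is $x(n)=\mathsf RV(n)$, where $\mathsf R$ sets to $0$ the coordinates with $\omega_k(n)=1$.

The drift $b$ is measurable. For $n-1<t\le n$ it depends on $\omega$ only through $\past{n-1}$. We assume throughout that, for some $L,\gamma>0$ and some sequence $\epsilon_m\to0$:
\begin{itemize}
\item[(H1)] $|b(t,0,\omega)|\le L$ and $|b(t,v,\omega)-b(t,v',\omega)|\le L|v-v'|$;
\item[(H2)] $\langle v,b(t,v,\omega)\rangle\le L-\gamma|v|^2$;
\item[(H3)] $|b(t,v,\omega)-b(t,v,\omega')|\le\epsilon_m(1+|v|)$ if $n-1<t\le n$ and $\omega_{n-m}^{n-1}={\omega'}_{n-m}^{\,n-1}$.
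\end{itemize}

A \emph{permanent regime} is a process $(x(n),\omega(n))_{n\in\mathbb Z}$ that follows these rules, with noise in each bin independent of the past, and for which the laws of $x(n)$, $n\le0$, are tight.

We write
$$\Lambda=e^{1/\sigma^2}.$$
The letter $C$ denotes constants that depend only on $N,r,(\theta_k),\Sigma,L,\gamma$ and may change from line to line. They never depend on $\sigma$, on time or on the raster. Since $\Lambda\ge e$, constant factors and powers of $1/\sigma$ can be absorbed in $\Lambda^C$.

\subsection{Examples}

\subsubsection{Ohmic gap junctions}

The network of \cite{CC}, which extends that of \cite{RD}, has a common threshold. Its active neurons obey
\begin{align*}
c\,dV_k=\Big[&-g_{L,k}(V_k-E_L)-\sum_jg_{kj}(t,\omega)(V_k-E_j)\\
&+\sum_j\bar g_{kj}(V_j-V_k)+i_k(t)\Big]dt+\sigma_B\,dB_k .
\end{align*}
Here $c,g_{L,k},\sigma_B>0$, $\bar g_{kj}=\bar g_{jk}\ge0$, the stimulus $i$ is bounded, and
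$$g_{kj}(t,\omega)=G_{kj}\sum_{l<t}\alpha_{kj}(t-l)\,\omega_j(l),\qquad G_{kj},\alpha_{kj}\ge0 .$$
Put $a_m=\max_{k,j}\sum_{l\ge m}\sup_{[l,l+1]}\alpha_{kj}$. If $a_0<\infty$, then (H1) holds, and (H3) holds with $\epsilon_m=O(a_m)$. Condition (H2) holds however large the $\bar g_{kj}$ are, because
\begin{equation}\label{dissip}
\sum_{k,j}\bar g_{kj}\,v_k(v_j-v_k)=-\tfrac12\sum_{k,j}\bar g_{kj}(v_j-v_k)^2\le0 .
\end{equation}
The profiles of \cite{CC} are polynomials times decaying exponentials. For them $\epsilon_m\le Le^{-\gamma m}$, after increasing $L$ and decreasing $\gamma$. We call this the \emph{exponential case}. Bounded profiles of order $t^{-s}$, $s>3/2$, give $\sum\epsilon_m^2<\infty$.

\subsubsection{Other junctions}

The current $\bar g_{kj}(V_j-V_k)$ may be replaced by $I_{kj}(t,V_j-V_k)$, uniformly Lipschitz in its second argument, with $zI_{kj}(t,z)\ge0$ and $I_{kj}(t,z)=-I_{jk}(t,-z)$. The computation \eqref{dissip} still applies. This includes rectifying and time-dependent junctions. Unequal capacities $C_k$ are handled in the variables $\sqrt{C_k}\,V_k$.

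\section{Solutions of the stochastic differential equation in one bin}\label{Ssde}

In this section the raster and the bin are fixed, and we identify the bin with $[0,1]$. We use the weight and the norms
$$
W(x)=\Lambda^{w|x|^2},\quad w=\frac{\gamma}{4\|\Sigma\|^2},\qquad \|f\|=\sup_X\frac{|f|}W,\qquad \|\nu\|=\sup_{\|f\|\le1}|\nu f| ,
$$
where $\nu f=\int f\,d\nu$.

\subsection{Moments and shifted trajectories}

\begin{lemma}\label{Lmom}
Let $V$ solve \eqref{sde} with $V(s)=x=\Pi x$. For $s\le t\le1$ and $z\ge0$,
$$
\E\,W(V(t))^2\le\Lambda^CW(x)^{2e^{-\gamma(t-s)}},\qquad
\P\Big[\sup_{[s,1]}|V|>C(1+|x|+z)\Big]\le2N\Lambda^{-z^2}.
$$
\end{lemma}

\begin{proof}
Let $w_u=2we^{-\gamma(t-u)}$ and $Y_u=\Lambda^{w_u|V(u)|^2}$ for $s\le u\le t$. By It\^o's formula and (H2), the drift of $Y$ is at most
$$
\sigma^{-2}w_uY_u\big[2L+\operatorname{tr}\Sigma\Sigma^T+(\gamma-2\gamma+4w\|\Sigma\|^2)|V|^2\big]\le C\sigma^{-2}Y_u .
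$$
So $\Lambda^{-Cu}Y_u$ is a positive supermartingale, which gives the first bound. Gronwall's lemma gives $\sup|V|\le C(1+|x|+\sigma\sup|B-B(s)|)$, whence the second.
\end{proof}

The next lemma is a form of coupling by change of measure, as used for Harnack inequalities in \cite{ATW}.

\begin{lemma}\label{Lshift}
Let $\psi=\Pi\psi$ be a deterministic Lipschitz path on $[s,t]\subset[0,1]$ with $|\psi|,|\dot\psi|\le K$. For every path functional $F\ge0$,
$$
\E_xF(V+\psi)\le\Lambda^{CK^2}\big(\E_{x+\psi(s)}F(V)\big)^{1/2}\big(\E_xF(V+\psi)^2\big)^{1/4},
$$
where the subscript is the value of $V(s)$.
\end{lemma}

\begin{proof}
The path $V+\psi$ solves \eqref{sde} with $B$ replaced by $B+\int u\,dt$, where
$$u=\sigma^{-1}\Sigma^{-1}\big(\dot\psi+\Pi b(V)-\Pi b(V+\psi)\big),\qquad |u|\le CK/\sigma .$$
Let $Z=\exp(-\int u\,dB-\frac12\int|u|^2dt)$. Girsanov's theorem gives $\E_x[ZF(V+\psi)]=\E_{x+\psi(s)}F(V)$, and $\E Z^{-2}\le\Lambda^{CK^2}$. Apply H\"older's inequality with exponents $2,4,4$ to $F=(ZF)^{1/2}F^{1/2}Z^{-1/2}$.
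\end{proof}

\subsection{The kernel of a spiking pattern}

For $\omega\in\Omega$ and $x\in X$, let $V$ solve \eqref{sde} in bin $n$ from $\Pi x$, and set
\begin{equation}\label{kernel}
Q_nf(x)=Q_{n,\omega}f(x)=\E\big[f(\mathsf RV(n))\,;\ \text{$V$ satisfies \eqref{compat}}\big].
\end{equation}
Thus $Q_n1(x)$ is the probability of the pattern $\omega(n)$ from the state $x$. Let $\theta_*=\min(1,\theta_1,\dots,\theta_N)$ and $X_0=\{|x|\le\theta_*/2\}$.

\begin{lemma}\label{Lkernel}
\begin{itemize}
\item[(a)] $Q_nW\le\Lambda^C\,W^{e^{-\gamma}}(Q_n1)^{1/2}$.
\item[(b)] $Q_n(x,X_0)>0$ for $x\in X$, and $Q_n(x,X_0)\ge\Lambda^{-C}$ for $x\in X_0$.
\item[(c)] If $j\ge r$ and $\omega_{n-j}^n={\omega'}_{n-j}^{\,n}$, then $\|Q_{n,\omega}f-Q_{n,\omega'}f\|\le\Lambda^C\epsilon_j\|f\|$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) follows from Lemma \ref{Lmom} and the Cauchy--Schwarz inequality, since $\Pi$ and $\mathsf R$ do not increase $|x|$.

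(b) Let $\varphi$ be a piecewise linear path from $\Pi x$ to $0$. We take it linear in the coordinates with $\omega_k(n)=0$, and passing through $\theta_k+1$ at time $\frac12$ in the others. If $x\in X_0$, every path in the open tube of radius $\theta_*/2$ around $\varphi$ satisfies \eqref{compat} and ends in $X_0$. Let $\bar V$ be the noiseless solution. By Gronwall's lemma, $\sup|V-\bar V|<\theta_*/2$ with probability at least $1/C$. Apply Lemma \ref{Lshift} to $\psi=\varphi-\bar V$ and the indicator of the tube. For a general $x\in X$ use a narrower tube.

(c) The two rasters have the same active neurons and the same pattern in bin $n$. By Girsanov's theorem and (H3), the relative entropy $\mathcal K$ of the two path laws satisfies
$$\mathcal K\le C\sigma^{-2}\epsilon_j^2\,\E\int_0^1(1+|V|)^2dt\le C\sigma^{-2}\epsilon_j^2(1+|x|)^2 .$$
Their densities obey $\int(\sqrt p-\sqrt{p'})^2\le\mathcal K$. By Cauchy--Schwarz, $|\E F-\E'F|^2\le2\mathcal K(\E F^2+\E'F^2)$ for every functional $F$. Conclude with Lemma \ref{Lmom} and $(1+|x|)W^{e^{-\gamma}}\le CW$.
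\end{proof}

\subsection{A Harnack inequality}

Close to the threshold, silence is unlikely, so $Q_nf$ cannot be bounded below everywhere. The next result says that an unlikely pattern, or a large state, is the only obstruction.

\begin{proposition}\label{Pharnack}
For every $J>0$ there is $J'$, depending only on $J$ and on the same data as $C$, with the following property. Let $0\le f\le W$ and $x,x'\in X$. If
$$Q_nf(x)\ge\Lambda^{-J}W(x)\quad\text{and}\quad Q_nW(x')\ge\Lambda^{-J}W(x'),$$
then $Q_nf(x')\ge\Lambda^{-J'}W(x')$.
\end{proposition}

\begin{proof}
In this proof constants may depend on $J$. Lemma \ref{Lkernel}(a) gives $|x|,|x'|\le C$ and $Q_n1(x')\ge\Lambda^{-C}$. Let $\mathcal G$ be the event that $V$ satisfies \eqref{compat} and $\sup|V|\le K$. By Lemma \ref{Lmom} and Cauchy--Schwarz we can fix a constant $K$, larger than all finite thresholds, such that
\begin{equation}\label{local}
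\E_{\Pi x}[f(\mathsf RV(1));\mathcal G]\ge\Lambda^{-C},\qquad \P_{\Pi x'}[\mathcal G]\ge\Lambda^{-C}.
\end{equation}
Let $\mathcal S=\{k:\omega_k(n)=0\}$ and $\mathcal D=\{y=\Pi y:-3K\le y_k\le-K\text{ for active }k\}$.

\emph{Second half of the bin.} For paths on $[\frac12,1]$ put
$$F(V)=f(\mathsf RV(1))\,\one\{\max V_k<\theta_k\text{ for all }k\in\mathcal S\},$$
and let $T(y)$ be the expectation of $F(V)$ given $V(\frac12)=y$. By \eqref{local} and the Markov property, $T(y)\ge\Lambda^{-C}$ for some $y=\Pi y$ with $|y|\le K$. For $y'\in\mathcal D$, the shift $\psi(t)=2(1-t)(y'-y)$ has nonpositive coordinates and vanishes at $t=1$. Therefore $F(V)\le F(V+\psi)\le W(V(1))$. Lemmas \ref{Lshift} and \ref{Lmom} give $T(y)\le\Lambda^CT(y')^{1/2}$, so $\inf_{\mathcal D}T\ge\Lambda^{-C}$.

\emph{First half of the bin.} Let $\psi=\Pi\psi$ be piecewise linear on $[0,\frac12]$, with $\psi(0)=0$ and $\psi_k(\frac12)=-2K$ for active $k$. Take $\psi_k$ linear for $k\in\mathcal S$, and $\psi_k(\frac14)=2K$ for $k\notin\mathcal S$. Let $\mathcal B$ be the set of paths on $[0,\frac12]$ that end in $\mathcal D$ and in which exactly the neurons outside $\mathcal S$ reach their threshold. On $\mathcal G$ we have $V+\psi\in\mathcal B$. Lemma \ref{Lshift} and \eqref{local} give $\P_{\Pi x'}[\mathcal B]\ge\Lambda^{-C}$.

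Finally $Q_nf(x')\ge\P_{\Pi x'}[\mathcal B]\,\inf_{\mathcal D}T\ge\Lambda^{-C}$, and $W(x')\le\Lambda^C$.
\end{proof}

\section{Spike train statistics and Gibbs distribution}\label{Sgibbs}

\subsection{Transition probabilities}

Write $Q_{l,n}=Q_{l+1}\cdots Q_n$, with $Q_{n,n}$ the identity. The transition probabilities and the Gibbs potential will be
\begin{equation}\label{ptrans}
p_n(\omega)=\lim_{l\to-\infty}\frac{Q_{l,n}1(0)}{Q_{l,n-1}1(0)},\qquad \phi(n,\omega)=\log p_n(\omega).
\end{equation}
They depend only on $\past n$, and the sum of $p_n$ over the admissible values of $\omega(n)$ is $1$. For ohmic junctions the potential with frozen raster is a Gaussian process, and $Q_{l,n}1(0)$ is the probability that it meets \emph{all} the compatibility conditions between times $l$ and $n$. The approximation of \cite{CC} retains only a discretized form of the last one.

\subsection{The Gibbs distribution}

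A probability measure $\mu$ on $\Omega$ is a \emph{Gibbs distribution} if $\mu[\omega(n)\mid\past{n-1}]=p_n(\omega)$ almost surely, for every $n$. The definition in \cite{CC} also asks for continuity and positivity. Both are contained in part (i) below, positivity being understood on admissible rasters.

\begin{theorem}\label{Tgibbs}
Assume (H1)--(H3). There is a constant $C$ such that the following holds with $\lambda=1-\Lambda^{-C}$.
\begin{itemize}
\item[(i)] The limit \eqref{ptrans} exists for every $n$ and every $\omega\in\Omega$, with error at most $\Lambda^C\lambda^{n-l}$. Moreover $p_n\ge\Lambda^{-C}$ and
\begin{equation}\label{varbound}
\var_m\phi\le\Lambda^C\Big(\lambda^m+\sum_{j=0}^m\lambda^{m-j}\epsilon_j\Big).
\end{equation}
\item[(ii)] Gibbs distributions exist. They are exactly the raster laws of the permanent regimes, and the raster law determines the law of the regime.
\item[(iii)] If $\sum_m\epsilon_m^2<\infty$, the Gibbs distribution $\mu$ is unique. If the network is started at time $l$, from any admissible past and from states $x(l)$ with tight laws, then the law of its raster converges weakly to $\mu$ as $l\to-\infty$.
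\item[(iv)] In the exponential case, $\var_m\phi\le\Lambda^C\exp(-m\Lambda^{-C})$. There are also $C_\sigma<\infty$ and $\lambda_\sigma<1$ such that
$$\big|\mu[\mathcal B\mid\past n]-\mu[\mathcal B]\big|\le C_\sigma\lambda_\sigma^m\,\mu[\mathcal B]$$
for all $n\in\mathbb Z$, $m\ge0$ and all events $\mathcal B$ determined by $\omega_{n+m+1}^{+\infty}$.
\end{itemize}
\end{theorem}

All four parts apply to the network of \cite{CC}, for all values of $G_{kj}$ and $\bar g_{kj}$. The proof is in Appendix \ref{Agibbs}.

\subsection{Memory depth at weak noise}

Define the memory depth as $D=\min\{m:\var_m\phi\le1\}$. It is the number of past patterns needed to know every transition probability up to a factor $e$.

The simplest network with a gap junction has two neurons with a common threshold $\theta$, no chemical synapse and $r=0$. Absorbing the leak reversal potential in the stimulus, it reads
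\begin{equation}\label{two}
dV=(-AV+i(t))\,dt+\sigma\,dB,\qquad A=\begin{pmatrix}\gamma+g&-g\\-g&\gamma+g\end{pmatrix}.
\end{equation}

\begin{theorem}\label{Tdepth}
\begin{itemize}
\item[(a)] Under (H1)--(H3), in the exponential case, $D\le e^{C/\sigma^2}$.
\item[(b)] For all finite $\gamma,g,\theta>0$ there are $c,i_{\max},\sigma_0>0$ with the following property. For each $\sigma<\sigma_0$ there is a stimulus of period $1$, with $|i|\le i_{\max}$, for which the network \eqref{two} satisfies
$$\var_m\phi\ge c/\sigma^2\qquad\text{for all }m\le e^{c/\sigma^2}.$$
\end{itemize}
Hence, for \eqref{two}, the supremum of $\log D$ over stimuli bounded by $i_{\max}$ is of exact order $\sigma^{-2}$ as $\sigma\to0$.
\end{theorem}

Part (a) follows from Theorem \ref{Tgibbs}(iv). Part (b) is proved in Appendix \ref{Adepth}, along the following lines. Suppose that neuron 1 fires in every bin while neuron 2 stays silent. The raster does not say whether neuron 1 crosses its threshold early or late in the bin. Through the gap junction, late crossings go with a high potential of neuron 2, which in turn favours late crossings. The conditioned network therefore has two metastable states, and the remote past selects one of them. This is a metastable analogue of the hidden phase transitions of \cite{EFS}.

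\section{Consequences}\label{Scons}

\subsection{Markovian approximation}

For $m\ge r$, evaluate $\phi(n,\cdot)$ after erasing all spikes earlier than $n-m$. This gives the potential of a Markov chain of order $m$, uniformly within $\var_m\phi$ of $\phi$. So \eqref{varbound} justifies Markovian approximations for any gap junction strength. Conversely, every potential with memory $m$ is at uniform distance at least $\frac12\var_m\phi$ from $\phi$. In Theorem \ref{Tdepth}(b) this distance has the order of $\sup|\phi|$ itself, up to $m=e^{c/\sigma^2}$.

\subsection{The maximum entropy principle}

Assume that $\sum\epsilon_m^2<\infty$ and that the dynamics commutes with the shift by one bin, as for a stimulus that is constant or of period $1$. Then $\mu$ is stationary, by uniqueness. Let $\nu$ be a stationary law on $\Omega$ with entropy rate $h[\nu]$. As in \cite{Led}, $-h[\nu]-\nu[\phi]$ is the average relative entropy of $\nu[\omega(0)\mid\past{-1}]$ with respect to $p_0$. It is nonnegative, and vanishes only if $\nu$ is Gibbs. So $\mu$ is the unique maximizer of $h[\nu]+\nu[\phi]$.

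\subsection{Weak noise approximations}

Suppose that an approximate potential satisfies $\var_m\tilde\phi\le\Lambda^Ce^{-\gamma'm}$ for all stimuli bounded by $i_{\max}$, with $\gamma'>0$ independent of $\sigma$. This is the type of decay established in \cite{CC} for the mean and covariance in the Gaussian formula. Taking $m=\lfloor e^{c/\sigma^2}\rfloor$ in Theorem \ref{Tdepth}(b) gives $\sup|\phi-\tilde\phi|\ge c/(3\sigma^2)$ for small $\sigma$. No such approximation is therefore uniformly accurate at weak noise. The histories involved are very improbable, so this does not exclude a good approximation on typical rasters.

\section{Conclusion}

With a positive leak, a bounded stimulus, non-degenerate noise and synaptic profiles of order $t^{-s}$, $s>3/2$, the raster of a finite network has a unique Gibbs distribution, however strong its gap junctions are. The range of the potential is not governed by the membrane and synaptic time constants alone. In the worst case it grows exponentially with $1/\sigma^2$.

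We have not tracked the dependence of the constants on $N$. We do not know whether the exponent $3/2$ is optimal for these networks, or whether Theorem \ref{Tdepth}(b) holds with a constant stimulus.

\appendix

\section{Appendix: Existence and uniqueness of the Gibbs distribution}\label{Agibbs}

For a nonzero positive measure $\nu$ on $X$ with $\nu W<\infty$, put $\Phi_{l,n}(\nu)=\nu Q_{l,n}/\nu Q_{l,n}1$.

\subsection{Forgetting the initial state}

Fix $\omega$ and a horizon $n$. For $l\le n$ let
$$h_l=Q_{l,n}1/\|Q_{l,n}1\|,\qquad U_l=W/h_l\ge1 .$$
By Lemma \ref{Lkernel}(b), $h_l>0$ everywhere.

\begin{lemma}\label{Lforget}
We have $h_l\ge\Lambda^{-C}$ on $X_0$, and $\Lambda^{-C}\le\|Q_lh_l\|\le\Lambda^C$. For $j\le l\le n$,
\begin{equation}\label{regular}
\Phi_{j,l}(\delta_0)W\le\Lambda^C\,\Phi_{j,l}(\delta_0)h_l .
\end{equation}
With $\lambda=1-\Lambda^{-C}$, and for all $\nu,\nu'$ as above,
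\begin{equation}\label{forget}
\|\Phi_{l,n}(\nu)-\Phi_{l,n}(\nu')\|\le\Lambda^C\lambda^{n-l}\,\frac{\nu'W}{\nu'h_l}\,\frac{\|\nu-\nu'\|}{\nu h_l}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: bounds on $h_l$.} Let $M_l=\|Q_{l,n}1\|$ and $m_l=\inf_{X_0}Q_{l,n}1$. Since $W(0)=1$, we have $m_l\le M_l$ and $m_n=M_n=1$. Lemma \ref{Lkernel} gives $M_{l-1}\le\Lambda^CM_l$ and $m_{l-1}\ge\kappa m_l$, with $\kappa=\Lambda^{-C}$. It also gives $Q_lW\ge\Lambda^{-C}W$ on $X_0$.

If $M_{l-1}\le\kappa M_l$, then $m_{l-1}/M_{l-1}\ge m_l/M_l$. Otherwise $\|Q_lh_l\|>\kappa$, and Proposition \ref{Pharnack} with $f=h_l$ gives $m_{l-1}\ge\Lambda^{-C}M_l$, hence $m_{l-1}/M_{l-1}\ge\Lambda^{-C}$. By induction $m_l/M_l\ge\Lambda^{-C}$ for all $l$. Consequently
$$\|Q_lh_l\|=M_{l-1}/M_l\ge\kappa m_l/M_l\ge z,\qquad z=\Lambda^{-C}.$$

\emph{Step 2: a Lyapunov function.} Define the Markov kernels $P_lg=Q_l(h_lg)/Q_lh_l$. Note that $Q_lh_l=\|Q_lh_l\|\,h_{l-1}$ and $P_lU_l=Q_lW/Q_lh_l$. Where $Q_lW\le zW/2$ we get $P_lU_l\le U_{l-1}/2$. Elsewhere, Proposition \ref{Pharnack} gives $Q_lh_l\ge\Lambda^{-C}W$, so $P_lU_l\le\Lambda^C$. Thus
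\begin{equation}\label{drift}
P_lU_l\le\tfrac12U_{l-1}+H,\qquad H=\Lambda^C .
\end{equation}
The ratio of the two integrals in \eqref{regular} equals $P_{j+1}\cdots P_lU_l(0)\le U_j(0)+2H$. This proves \eqref{regular}.

\emph{Step 3: overlap.} Let $U_{l-1}(x)+U_{l-1}(x')\le8H$. At both points $Q_lW\ge Q_lh_l\ge zW/(8H)$. If $P_l(x,E)\ge\frac12$ for a Borel set $E$, Proposition \ref{Pharnack} applies to $f=\one_Eh_l$. It gives $P_l(x',E)\ge\chi$, for some $\chi=\Lambda^{-C}\le\frac12$. Hence $P_l(x,E)-P_l(x',E)\le1-\chi$ for every $E$.

\emph{Step 4: contraction.} We follow Hairer and Mattingly \cite{HM}. Let $\zeta=\chi/(2H)$ and
$$d_l(y,y')=\one_{y\ne y'}\big(2+\zeta U_l(y)+\zeta U_l(y')\big).$$
Take $x\ne x'$, put $u=U_{l-1}(x)+U_{l-1}(x')$, and couple $P_l(x,\cdot)$ and $P_l(x',\cdot)$ maximally. By \eqref{drift} and Step 3, the mean of $d_l$ is at most $2-\chi+\zeta u/2$ if $u\le8H$. If $u>8H$ it is at most $2+3\zeta u/4$, and then $\zeta u>4\chi$. In both cases it is at most $\lambda\,d_{l-1}(x,x')$, with $\lambda=1-\chi/4$.

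Let $\|f\|\le1$, so that $|f(y)-f(y')|\le d_n(y,y')/\zeta$. By iteration, the function $g=P_{l+1}\cdots P_nf=Q_{l,n}f/Q_{l,n}1$ satisfies
$$|g(x)-g(x')|\le\Lambda^C\lambda^{n-l}\big(U_l(x)+U_l(x')\big).$$
Now $\Phi_{l,n}(\nu')f=\nu'(h_lg)/\nu'h_l$. Put $\bar g=g-\Phi_{l,n}(\nu')f$. Integrating over $x'$ gives $\|h_l\bar g\|\le\Lambda^C\lambda^{n-l}\nu'W/\nu'h_l$. Since $\nu'(h_l\bar g)=0$,
$$\Phi_{l,n}(\nu)f-\Phi_{l,n}(\nu')f=(\nu-\nu')(h_l\bar g)/\nu h_l ,$$
which proves \eqref{forget}.
\end{proof}

\subsection{Existence and positivity of the transition probabilities}

Apply \eqref{forget} to $\nu=\Phi_{j,l}(\delta_0)$ and $\nu'=\delta_0$, and use \eqref{regular}. This gives
$$\|\Phi_{j,n}(\delta_0)-\Phi_{l,n}(\delta_0)\|\le\Lambda^C\lambda^{n-l},\qquad j\le l\le n.$$
So $\Phi_{l,n}(\delta_0)$ converges at this rate, as $l\to-\infty$, to a probability $\pi_n$ that depends measurably on $\past n$. Hence the limit \eqref{ptrans} exists with the stated error, and
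\begin{equation}\label{filter}
p_n=\pi_{n-1}Q_n1,\qquad \pi_{n-1}Q_n=p_n\pi_n .
\end{equation}
In the limit, \eqref{regular} becomes $\pi_lW\le\Lambda^C\pi_lh_l$. The cases $l=n$ and $l=n-1$ give the first two of the bounds
\begin{equation}\label{pibounds}
\pi_nW\le\Lambda^C,\qquad p_n\ge\Lambda^{-C},\qquad \pi_n(X_0)\ge\Lambda^{-C}.
\end{equation}
For the third, choose a constant $J$ with $\Lambda^{-J}\pi_{n-1}W\le p_n/2$. The set $\{Q_n1\ge\Lambda^{-J}W\}$ then has $\pi_{n-1}$-measure at least $p_n/2$. On this set $Q_n(\cdot,X_0)\ge\Lambda^{-C}$, by Proposition \ref{Pharnack} with $f=\one_{X_0}$ and $x=0$. Conclude with \eqref{filter}.

\subsection{Continuity with respect to the raster}

For $m\le r$, \eqref{varbound} follows from $|\phi|\le C/\sigma^2$. Let $m>r$ and $\omega_{n-m}^n={\omega'}_{n-m}^{\,n}$. Primes refer to $\omega'$, and $\Phi$ to $\omega$. With $l_0=n-m+r-1$ we have the telescoping sum
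\begin{align*}
\pi'_{n-1}-\pi_{n-1}={}&\Phi_{l_0,n-1}(\pi'_{l_0})-\Phi_{l_0,n-1}(\pi_{l_0})\\
&+\sum_{l=l_0+1}^{n-1}\big[\Phi_{l,n-1}(\pi'_{l-1}Q'_l)-\Phi_{l,n-1}(\pi'_{l-1}Q_l)\big].
\end{align*}
By \eqref{pibounds} and Lemma \ref{Lkernel}, each measure $\nu$ to which $\Phi$ is applied satisfies $\nu W\le\Lambda^C$ and $\nu(X_0)\ge\Lambda^{-C}$. So the denominators in \eqref{forget} are at least $\Lambda^{-C}$. Lemma \ref{Lkernel}(c), with $j=l-n+m\ge r$, yields
$$\|\pi'_{n-1}-\pi_{n-1}\|\le\Lambda^C\Big(\lambda^{m-r}+\sum_{j=r}^{m-1}\lambda^{m-1-j}\epsilon_j\Big).$$
It also yields $\|Q'_n1-Q_n1\|\le\Lambda^C\epsilon_m$. With \eqref{filter}, \eqref{pibounds} and $\lambda\ge7/8$, this gives \eqref{varbound} and completes the proof of (i).

\subsection{Existence and identification of Gibbs distributions}

Consider a permanent regime. By Bayes' formula, the law of $x(n)$ given $x(l)$ and $\past n$ is $\Phi_{l,n}(\delta_{x(l)})$. By \eqref{forget} with $\nu'=\pi_l$,
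$$\Delta_l:=\|\Phi_{l,n}(\delta_{x(l)})-\pi_n\|\le\Lambda^C\lambda^{n-l}U_l(x(l)).$$
Fix a large $J$ and let $l<n$. On the event $\{Q_{l+1}1(x(l))\ge\Lambda^{-J}W(x(l))\}$, Proposition \ref{Pharnack} with $f=h_{l+1}$ gives $U_l(x(l))\le\Lambda^{J'+C}$. Given $x(l)$ and $\past l$, the number $Q_{l+1}1(x(l))$ is the probability of the pattern that occurs. The complementary event therefore has conditional probability at most $2^N\Lambda^{-J}W(x(l))$. By tightness its probability tends to $0$ as $J\to\infty$, uniformly in $l$. Hence $\Delta_l\to0$ in probability as $l\to-\infty$.

Taking conditional expectations of bounded functions, we find that $\pi_n$ is the law of $x(n)$ given $\past n$. By \eqref{filter} the raster law is Gibbs. It determines the law of $(x(l),\past l)$ for each $l$, and so the law of the regime.

The same estimate of $\Delta_l$ holds for networks started at time $l$ from tight states. Since $p_n$ is continuous, every weak limit point of their raster laws, as $l\to-\infty$, is Gibbs. Limit points exist because $\Omega$ is compact.

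Conversely, let $\mu$ be Gibbs. Draw $\past l$ from $\mu$ and $x(l)$ from $\pi_l$, and run the network from time $l$. By \eqref{filter}, the pair $(x(l+1),\past{l+1})$ has the law prescribed in the same way at time $l+1$. Kolmogorov's extension theorem gives a process indexed by $\mathbb Z$, which is tight by \eqref{pibounds}. This proves (ii), and reduces (iii) to uniqueness.

\subsection{Uniqueness}

We adapt the square summability criterion of Johansson and \"Oberg \cite{JO} to time-dependent kernels with refractoriness. Put $v_m=\var_m\phi$, and let $\kappa>0$ be a lower bound for all $p_n$. By \eqref{varbound} and Young's convolution inequality, $\sum v_m^2<\infty$.

Two pasts that end with $r$ silent patterns have the same admissible futures. By the chain rule, and since relative entropy is at most the $\chi^2$ divergence, the relative entropy between their conditional laws on any finite future window is at most
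\begin{equation}\label{entropy}
\sum_{m\ge r}(e^{v_m}-1)^2<\infty .
\end{equation}

Suppose that $\mu_1\ne\mu_2$ are Gibbs, and let $\bar\mu=(\mu_1+\mu_2)/2$. The three measures have the same conditional law given $\past n$. So, for each $n$, the density $d\mu_1/d\bar\mu$ has a version depending only on $\past n$. Conditioning $\bar\mu$ on $\{d\mu_1/d\bar\mu>1\}$ and on its complement thus gives two mutually singular Gibbs distributions $\mu,\mu'$.

For each $\eta>0$ there is an event $\mathcal B$, depending on finitely many patterns, with $\mu[\mathcal B]\ge1-\eta$ and $\mu'[\mathcal B]\le\eta$. Take $n$ earlier than all these patterns. Under both measures, $\past n$ ends with $r$ silent patterns with probability at least $\kappa^r$. So one such past gives $\mathcal B$ a conditional probability at least $1-\eta\kappa^{-r}$, and another gives it at most $\eta\kappa^{-r}$. As $\eta\to0$ this contradicts \eqref{entropy}. Part (iii) follows.

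\subsection{Exponential mixing}

In the exponential case the sum in \eqref{varbound} is at most $L(m+1)\max(\lambda,e^{-\gamma})^m$. This gives the first claim of (iv). For the second we use the classical argument of Doeblin and Fortet \cite{DF}. Constants may now depend on $\sigma$.

Choose $C_1\ge1$ and $\lambda_1<1$ with $\sum_{j\ge m}v_j\le C_1\lambda_1^m$. If two pasts share their last $m\ge r$ patterns, the logarithm of the density between their future laws is bounded in absolute value by $C_1\lambda_1^m$. So is their total variation distance.

Let $\mathcal B$ depend on $\omega_{T+1}^{+\infty}$, and let $u_n=\mu[\mathcal B\mid\past n]$ for $n\le T$, computed from the transition probabilities. Let $[u]$ be the least number such that $|u(\omega)-u(\omega')|\le[u]\lambda_1^m$ whenever the last $m\ge r$ patterns agree. Fix $k\ge r$ with $4C_1\lambda_1^k\le1$. After any past, $k$ silent patterns occur with probability at least $\kappa^k$. Therefore
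$$
[u_{n-k}]\le\lambda_1^k[u_n]+C_1\osc u_n,\qquad
\osc u_{n-k}\le(1-\kappa^k)\osc u_n+\kappa^k\lambda_1^k[u_n].
$$
Every $k$ steps, the quantity $\max(\osc u_n,[u_n]/(2C_1))$ is thus multiplied by at most $\max(3/4,1-\kappa^k/2)$.

Each admissible block of $r$ patterns has probability at least $\kappa^{2r}$. Hence $\sup u_T\le e^{C_1}\kappa^{-2r}\mu[\mathcal B]$, while $[u_T]\le C_1\sup u_T$. Finally $\osc u_{n-1}\le\osc u_n$, and the mean of $u_n$ is $\mu[\mathcal B]$. This proves (iv). \qed

\section{Appendix: Long memory for two neurons}\label{Adepth}

We prove Theorem \ref{Tdepth}(b). Apart from $\Lambda,\phi,\pi_n$ and the data of \eqref{two}, notation is local to this appendix. The constants $c,C$, and those in $O(\cdot)$, depend only on $A$.

\subsection{An action with two wells}

Let $dY=-AY\,dt+\sigma\,dB$ with $Y(0)=(0,x)$. The covariance of $Y(1)$ is $\sigma^2\mathcal C$, where $\mathcal C=(2A)^{-1}(1-e^{-2A})$. Put $\mathcal M=\mathcal C^{-1}e^{-A}=A/\sinh A$. The entries of a matrix $f(A)$ are $\frac12(f(\gamma)\pm f(\gamma+2g))$, so they are positive when $f$ is positive and strictly decreasing. This applies to $e^{-A}$, $\mathcal C$ and $\mathcal M$. It is the only place where $g>0$ is used.

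Let $s^2=\mathcal C_{22}$, $s_1^2=\mathcal C_{11}-\mathcal C_{12}^2/\mathcal C_{22}$ and $\rho=(e^{-A})_{22}\in\,]0,1[$. Conditioning on $Y_2(1)$, we write the density of $Y(1)$ at $(z,y)$ as a constant times
$$\Lambda^{-T(x,y)-\frac12(z/s_1-\alpha x-\beta y)^2},\qquad T(x,y)=\frac{(y-\rho x)^2}{2s^2}.$$
Here $\beta=\mathcal C_{12}/(s^2s_1)>0$. Comparing the coefficients of $xz$ and $xy$ gives
$$\alpha=s_1\mathcal M_{12}>0,\qquad \rho/s^2-\alpha\beta=\mathcal M_{22}>0 .$$

The strongly convex function $T(x,x)+\frac12(1-(\alpha+\beta)x)_+^2$ has a minimum $a\in\,]0,\frac12[$, attained at some $x_+>0$. Put $x_-=0$. For small $\xi$ define
\begin{align*}
\Psi_\xi(\zeta)&=\min\big(a+\xi,\tfrac12(1-\zeta)_+^2\big),\\
u(x)&=\frac{\alpha}{\alpha+\beta}\big(\Psi_0((\alpha+\beta)x)-a\big)-\frac{\rho(1-\rho)}{2s^2}x^2,\\
S_\xi(x,y)&=T(x,y)+\Psi_\xi(\alpha x+\beta y)-a+u(y)-u(x).
\end{align*}
The two terms of $\Psi_\xi$ will be the costs of an early and of a late spike. The term $u(y)-u(x)$ makes $S_0$ nonnegative, a device familiar from ground states of Frenkel--Kontorova chains. Note that $u\le u(0)=0$ and that $u$ decreases on $[0,\infty[$.

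The function $\Psi_0(\zeta)-\zeta^2/2$ is a minimum of two concave functions. Hence
$$
\Psi_0(\alpha x+\beta y)\ge\frac{\alpha\Psi_0((\alpha+\beta)x)+\beta\Psi_0((\alpha+\beta)y)}{\alpha+\beta}-\frac{\alpha\beta}2(x-y)^2 .
$$
Together with $(y-\rho x)^2=\rho(x-y)^2+(1-\rho)y^2-\rho(1-\rho)x^2$, this gives
$$S_0(x,y)\ge\tfrac12\mathcal M_{22}(x-y)^2+S_0(y,y).$$
The function $S_0(y,y)$ is the minimum of two strongly convex functions, whose minima equal $0$ and are attained at $x_-$ and $x_+$. Let $d(x,y)$ be the distance to the two \emph{wells} $(x_-,x_-)$ and $(x_+,x_+)$. We can then fix $c>0$ and $R>x_++1$ such that
\begin{equation}\label{wells}
\begin{aligned}
&cd^2\le S_0\le Cd &&\text{on }[-R,R]^2,\\
&T(x,y)-a+u(y)-u(x)\ge1+cd^2 &&\text{outside }[-R,R]^2 .
\end{aligned}
\end{equation}
For the second line, note that its left side equals $(\rho(x-y)^2+(1-\rho)^2y^2)/(2s^2)+O(1)$. We set $c_0=cx_+^2/10$.

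Since $\frac12(1-(\alpha+\beta)x_+)_+^2<a<\frac12$, for small $\xi$ we also have
\begin{equation}\label{tilt}
S_\xi=S_0+\xi\ \text{ near }(x_-,x_-),\qquad S_\xi=S_0\ \text{ near }(x_+,x_+).
\end{equation}

\subsection{The stimulus}

We choose positive parameters $\eta,\iota,\tau,\sigma$ in this order, each sufficiently small given the previous ones. All estimates are uniform in $|\xi|\le\iota$. We take $\theta=1/\tau$. This is no restriction, because multiplying $V,i,\theta,\sigma$ by a common positive factor leaves the raster unchanged.

Let $\vartheta_1,\vartheta_2$ interpolate linearly the values
$$
\begin{array}{c|ccccc}
t&0&\tau&2\tau&1-\tau&1\\\hline
\vartheta_1&\theta&\sqrt{2(a+\xi)\tau}&\theta&\theta&s_1\\
\vartheta_2&\theta&x_++2\eta&\theta&\theta&\theta
\end{array}
$$
Put $v_k=\theta-\vartheta_k$ and $i=\dot v+Av$ on $[0,1[$, and extend $i$ periodically. This stimulus is bounded independently of $\sigma$ and $\xi$. In a bin starting from $(0,x)$ we have $V=v+Y$. So neuron $k$ fires exactly when $Y_k$ reaches $\vartheta_k$, and $V_2(1)=Y_2(1)$.

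The kernel \eqref{kernel} of the pattern $(1,0)$ sends $(0,x)$ to $(0,y)$ with density
$$
q(x,y)=\frac{\Lambda^{-T(x,y)}}{\sqrt{2\pi}\,\sigma s}\ \P[\text{1 fires and 2 does not}\mid Y_2(1)=y].
$$
We set $q=0$ if $x\ge\theta$ or $y\ge\theta$. Let $k(x,y)=q(x,y)\Lambda^{a+u(x)-u(y)}$, and let $F(x)$ be the probability that neuron 2 fires in a bin starting from $(0,x)$.

\begin{lemma}\label{Lld}
On $[-R,R]^2$ we have $k\le\Lambda^{-S_\xi+\iota^2}$, and also $k\ge\Lambda^{-S_\xi-\iota^2}$ where $x\le x_++\eta$. Moreover $F(x)\le\Lambda^{u(x_+)-c_0}$ for $x\le x_+$, and $F(x)\ge\frac12$ for $x\ge x_++3\eta$.
\end{lemma}

\begin{proof}
For a continuous centred Gaussian process $Z$ on $[0,1]$, the quantity $z^{-2}\log\P[\max Z\ge z]$ tends to $-1/(2\max\operatorname{Var}Z)$ as $z\to\infty$ \cite{MS}. Applied to $Z/f$, with $f$ continuous and positive, this gives
\begin{equation}\label{gauss}
-\sigma^2\log\P[\exists t:\sigma Z(t)\ge f(t)]\longrightarrow\inf_t\frac{f(t)_+^2}{2\operatorname{Var}Z(t)}\qquad(\sigma\to0).
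\end{equation}
If $f\le0$ somewhere, the probability is at least $\frac12$ and the limit is $0$.

Given $Y_2(1)=y$, we have $Y_1=m+\sigma Z$, where the law of $Z$ does not depend on $x,y,\sigma$. On $[-R,R]^2$ the mean $m$ is uniformly Lipschitz, with $m(0)=0$ and $m(1)=s_1(\alpha x+\beta y)$. The variance of $Z(t)$ is $t+O(t^2)$, is positive on $]0,1]$, and equals $s_1^2$ at $t=1$. We apply \eqref{gauss} to $f=\vartheta_1-m$. These functions form a compact family with $f(0)>0$. The probability is monotone in $f$ and the limit is continuous in $f$, so the convergence is uniform in $x,y,\xi$.

We evaluate the infimum as $\tau\to0$, uniformly in $x,y,\xi$.
\begin{itemize}
\item On $]0,2\tau]$ we have $\vartheta_1(t)^2\ge2(a+\xi)t$, with equality at $t=\tau$. The infimum over this interval tends to $a+\xi$.
\item On $[2\tau,1-\tau]$ we have $\vartheta_1=1/\tau$, and the infimum tends to $+\infty$.
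\item On $[1-\tau,1]$ we have $\vartheta_1\ge s_1$, with equality at $t=1$. The infimum tends to $\frac12(1-\alpha x-\beta y)_+^2$.
\end{itemize}
So the exponential cost of a spike of neuron 1 tends to $\Psi_\xi(\alpha x+\beta y)$.

The conditional mean of $Y_2(t)$ is $x+O(t)$, and its conditional variance is at most $\sigma^2t$. If $x\le x_++\eta$, this mean stays below $\vartheta_2$ by at least $\eta/2$ on $[0,2\tau]$, and by at least $\theta/2$ afterwards. By \eqref{gauss}, the cost of a spike of neuron 2 tends to $+\infty$ as $\tau\to0$, uniformly. This proves the bounds on $k$.

Without conditioning, the mean of $Y_2(t)$ is $(e^{-tA})_{22}\,x$. It is at most $x_+$ for all $x\le x_+$, and the same argument gives the upper bound on $F$. For $x\ge x_++3\eta$ the mean exceeds $\vartheta_2(\tau)$ at time $\tau$, so $F(x)\ge\frac12$.
\end{proof}

Let $K$ be the integral operator with kernel $k$. From now on $\|\cdot\|$ is the operator norm on bounded functions. Lemma \ref{Lld} and \eqref{wells} give $k\le\Lambda^{2\iota-cd^2}$ on $\mathbb R^2$. Since $\int\Lambda^{-cd^2/2}dy\le1$, for every $d_0\ge0$,
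\begin{equation}\label{far}
\text{$k$ restricted to a subset of $\{d\ge d_0\}$ has norm at most }\Lambda^{2\iota-cd_0^2/2}.
\end{equation}
Let $K_-$ be the restriction to $x,y<x_+/2$, and $K_+$ the restriction to $x,y\ge x_+/2$. Put $K_0=K_-+K_+$. Taking $d_0=x_+/2$ in \eqref{far} gives
\begin{equation}\label{switch}
\|K-K_0\|\le\Lambda^{-c_0}.
\end{equation}

\subsection{Balancing the wells}

Let $J_\pm$ be the interval of radius $\iota^2$ around $x_\pm$, and let $\lambda_\pm=\lim_n\|K_\pm^n\|^{1/n}$.

\begin{lemma}\label{Lbalance}
There are an integer $G$ with $\Lambda^{\iota^{1/3}}\le G\le\Lambda^{C\iota^{1/3}}$, and a value $|\xi|\le\iota$, such that $\|K\|\le G$, $\lambda_-\ge1/G$, $\lambda_+=(1+1/G)\lambda_-$ and
\begin{equation}\label{growth}
\|K_\pm^n\|\le G\lambda_\pm^n,\qquad \inf_{J_\pm}K_\pm^n\one_{J_\pm}\ge G^{-1}\lambda_\pm^n\qquad(n\ge0).
\end{equation}
\end{lemma}

\begin{proof}
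Fix a sign and any $|\xi|\le\iota$. The sequence $M_n=\|K_\pm^n\|$ is submultiplicative, and $m_n=\inf_{J_\pm}K_\pm^n\one_{J_\pm}$ is supermultiplicative. Hence $m_n\le\lambda_\pm^n\le M_n$.

Let $I$ be the interval of radius $\iota^{1/3}$ around $x_\pm$. On $I^2$ we use Lemma \ref{Lld}, \eqref{wells} and \eqref{tilt}. By \eqref{far}, the rest of $K_\pm$ has norm at most $\Lambda^{2\iota-c\iota^{2/3}/2}\le\Lambda^{-2\iota}$. It follows that
\begin{equation}\label{onestep}
m_1,M_1=\Lambda^{-\xi+O(\iota^2)}\ \text{ for }K_-,\qquad m_1,M_1=\Lambda^{O(\iota^2)}\ \text{ for }K_+ ,
\end{equation}
and that $E=K_\pm\one_{I^c}$ has norm at most $m_1/2$. Splitting paths at their first and last visits to $I$ after time $0$,
$$
K_\pm^n1=E^n1+\sum_{i+j+l=n-1}E^i\,K_\pm\one_I\,K_\pm^l\one_I\,E^j1 .
$$
We have $k\le\Lambda^{2\iota}$ everywhere and $k\ge\Lambda^{-C\iota^{1/3}}$ on $I^2$. Therefore
$$
\sup K_\pm\one_IK_\pm^l\one_I\le\Lambda^{2\iota}\int_IK_\pm^l\one_I(x)\,dx\le\Lambda^{C\iota^{1/3}}m_{l+2}.
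$$
Also $\|E\|^{i+j}m_{l+2}\le2^{-i-j}m_{n+1}$ and $\|E\|^n\le m_{n+1}/m_1$. Summing gives $M_{n+1}\le M_1M_n\le\Lambda^{C\iota^{1/3}}m_{n+1}$. This proves \eqref{growth} with $G$ independent of $\xi$. By \eqref{far} and \eqref{onestep}, we also have $\|K\|\le G$ and $\lambda_-\ge1/G$.

The stimulus depends continuously on $\xi$ in the supremum norm. By Girsanov's theorem, $q(x,\cdot)$ depends continuously on $\xi$ in $L^1$, uniformly in $x$. The factor $\Lambda^{u(x)-u(y)}$ is bounded for bounded $y$, and $k\le\Lambda^{2\iota-cd^2}$ controls large $y$. So $K_\pm$ is norm continuous in $\xi$. By \eqref{growth}, $\lambda_\pm$ is a uniform limit of the continuous functions $M_n^{1/n}$, and is continuous. By \eqref{onestep}, $\lambda_+<\lambda_-$ at $\xi=-\iota$ and $\lambda_+>2\lambda_-$ at $\xi=\iota$. The intermediate value theorem provides $\xi$.
\end{proof}

\subsection{Two histories that are not forgotten}

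Fix $G$ and $\xi$ as in Lemma \ref{Lbalance}. Consider a history that ends with the pattern $(1,1)$ followed by $n$ copies of $(1,0)$. After $(1,1)$ the state is $0$. Let $\nu_n=\delta_0K^n$, with total mass $|\nu_n|$. By \eqref{filter}, the probability that neuron 2 fires in the next bin is
$$P_n=\nu_n(F\Lambda^u)/\nu_n(\Lambda^u).$$

\emph{After $G$ copies the network is still in the lower well.} We have $\|K_0^n\|\le G\lambda_+^n$. Expanding $K^G$ in powers of $K-K_0$ and using \eqref{switch},
$$
\|K^G-K_0^G\|\le G\lambda_+^G\big((1+G^2\Lambda^{-c_0})^G-1\big)\le6G^4\Lambda^{-c_0}\lambda_-^G .
$$
Here we used $G^3\Lambda^{-c_0}\le1$ and $\lambda_+^G\le e\lambda_-^G$. By Lemma \ref{Lld} and the properties of $u$, the function $F\Lambda^u$ is at most $\Lambda^{u(x_+)}$ everywhere, and at most $\Lambda^{u(x_+)-c_0}$ on $]-\infty,x_+]$. Since $\delta_0K_0^G=\delta_0K_-^G$, \eqref{growth} gives
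$$
\nu_G(F\Lambda^u)\le7G^4\lambda_-^G\Lambda^{u(x_+)-c_0},\qquad
\nu_G(\Lambda^u)\ge G^{-1}\lambda_-^G\inf_{J_-}\Lambda^u\ge G^{-2}\lambda_-^G .
$$
Thus
\begin{equation}\label{low}
P_G\le7G^6\Lambda^{u(x_+)-c_0}.
\end{equation}

\emph{Later the upper well gains weight.} Let $I_\eta=[x_+-\eta,x_++\eta]$. We claim that $\nu_n(I_\eta)\ge G^{-5}|\nu_n|$ for some $n\ge G$. Suppose not. For $x\notin I_\eta$, the kernel of $K-K_-$ is supported in $\{d\ge\eta\}$. By \eqref{far}, and since $\iota$ is small given $\eta$, we have $(K-K_-)1\le G^{-4}$ outside $I_\eta$. On $I_\eta$ this function is at most $G$. So $|\nu_n(K-K_-)|\le2G^{-4}|\nu_n|$ for all $n\ge G$. Duhamel's formula and \eqref{growth} give
$$
|\nu_n|\le G\lambda_-^{n-G}|\nu_G|+2G^{-3}\sum_{j=G}^{n-1}\lambda_-^{n-1-j}|\nu_j| .
$$
Hence $\limsup|\nu_n|^{1/n}\le\lambda_-+2G^{-3}<\lambda_+$. But $\nu_1(J_+)>0$ and $|\nu_{n+1}|\ge\nu_1(J_+)G^{-1}\lambda_+^n$, a contradiction.

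Take $n$ as in the claim. For $x\in I_\eta$ and $x_++3\eta\le y\le x_++4\eta$, Lemma \ref{Lld} and \eqref{wells} give $k(x,y)F(y)\Lambda^{u(y)}\ge\frac12\Lambda^{u(x_+)-C\eta}$. Also $\nu_{n+1}(\Lambda^u)\le G|\nu_n|$. Thus
\begin{equation}\label{high}
P_{n+1}\ge\tfrac12\eta\,G^{-6}\Lambda^{u(x_+)-C\eta}.
\end{equation}

For small $\eta,\iota,\sigma$, the bounds \eqref{low} and \eqref{high} give $P_{n+1}/P_G\ge\Lambda^{c_0/2}$. By periodicity the two histories may be taken to end at the same time, and they share their last $G$ patterns. Each of $P_{n+1}$ and $P_G$ is the sum of the transition probabilities to $(0,1)$ and $(1,1)$. Hence $\var_G\phi\ge c_0/(2\sigma^2)$. Since $\var_m\phi$ is nonincreasing in $m$ and $G\ge e^{\iota^{1/3}/\sigma^2}$, Theorem \ref{Tdepth}(b) follows. \qed

\begin{thebibliography}{99}\small

\bibitem{ATW} M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.} 130, 2006.

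\bibitem{BCGM} V. Bansaye, B. Cloez, P. Gabriel, A. Marguet. A non-conservative Harris ergodic theorem. \emph{J. London Math. Soc.} 106, 2022. arXiv:1903.03946.

\bibitem{BV} S. A. Bloomfield, B. V\"olgyi. The diverse functional roles and regulation of neuronal gap junctions in the retina. \emph{Nat. Rev. Neurosci.} 10, 2009.

\bibitem{Ces1} B. Cessac. A discrete time neural network model with spiking neurons II. Dynamics with noise. \emph{J. Math. Biol.} 62, 2011. arXiv:1002.3275.

\bibitem{Ces2} B. Cessac. Statistics of spike trains in conductance-based neural networks: Rigorous results. \emph{J. Math. Neurosci.} 1:8, 2011.

\bibitem{CC2} B. Cessac, R. Cofr\'e. Spike train statistics and Gibbs distributions. \emph{J. Physiol. Paris} 107, 2013. arXiv:1302.5007.

\bibitem{CC} R. Cofr\'e, B. Cessac. Dynamics and spike trains statistics in conductance-based Integrate-and-Fire neural networks with chemical and electric synapses. arXiv:1212.3577, 2012.

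\bibitem{DHJ} P. Del Moral, E. Horton, A. Jasra. On the stability of positive semigroups. \emph{Ann. Appl. Probab.} 33, 2023. arXiv:2112.03751.

\bibitem{DV} P. Del Moral, D. Villemonais. Exponential mixing properties for time inhomogeneous diffusion processes with killing. \emph{Bernoulli} 24, 2018.

\bibitem{DF} W. Doeblin, R. Fortet. Sur des cha\^{\i}nes \`a liaisons compl\`etes. \emph{Bull. Soc. Math. France} 65, 1937.

\bibitem{EFS} A. C. D. van Enter, R. Fern\'andez, A. D. Sokal. Regularity properties and pathologies of position-space renormalization-group transformations. \emph{J. Stat. Phys.} 72, 1993.

\bibitem{GL} A. Galves, E. L\"ocherbach. Infinite systems of interacting chains with memory of variable length. \emph{J. Stat. Phys.} 151, 2013.

\bibitem{HM} M. Hairer, J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011.

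\bibitem{JO} A. Johansson, A. \"Oberg. Square summability of variations of $g$-functions and uniqueness of $g$-measures. \emph{Math. Res. Lett.} 10, 2003. See also their Square summability of variations and convergence of the transfer operator, arXiv:math/0612131.

\bibitem{Led} F. Ledrappier. Principe variationnel et syst\`emes dynamiques symboliques. \emph{Z. Wahrsch. Verw. Gebiete} 30, 1974.

\bibitem{MS} M. B. Marcus, L. A. Shepp. Sample behavior of Gaussian processes. In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol. 2, 1972.

\bibitem{Pil} J. W. Pillow et al. Spatio-temporal correlations and visual signalling in a complete neuronal population. \emph{Nature} 454, 2008.

\bibitem{RD} M. Rudolph, A. Destexhe. Analytical integrate-and-fire neuron models with conductance-based dynamics for event-driven simulation strategies. \emph{Neural Comput.} 18, 2006.

\bibitem{Sch} E. Schneidman, M. J. Berry, R. Segev, W. Bialek. Weak pairwise correlations imply strongly correlated network states in a neural population. \emph{Nature} 440, 2006.

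\bibitem{Whi} N. Whiteley. Stability properties of some particle filters. \emph{Ann. Appl. Probab.} 23, 2013.

\end{thebibliography}
\end{document}
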